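\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Minimum entropy learning from strongly mixing observations: the minimax risk for every mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
This paper studies the prediction, under Shannon's entropy criterion, of a stationary time series with $Q$ states, when only a bound $\alpha(k)\le a_k$ on its strong mixing coefficients is known. Let $L=\log Q$. For every sequence $(a_k)$ that leaves a fixed number of initial coefficients free, the minimax excess entropy from $n$ observations is, up to universal constants,
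\[ \min\Big\{L,\ \inf_{k\ge1}\frac{kL^2}{\log\min(n,1/a_k)}\Big\}. \]
The empirical minimum entropy predictor attains this rate, which is also the minimax rate for estimating the entropy rate. Thus geometric strong mixing, the usual assumption in learning from dependent data, does not give uniform learnability, however large its exponent. In contrast, any rate of absolute regularity does. Under $\alpha(k)\le\overline\alpha e^{-ck}$, as $n$ and then $\overline\alpha$ tend to infinity, the minimax excess entropy has a limit between $L-2c$ and $L^2/(L+2c)$.

\section{Introduction}
Mixing conditions are the main tool for carrying statistical learning theory from independent to dependent observations. For deep neural networks, see for instance \cite{MS,KFK,KW} and the references therein. In particular, Kengne and Wade \cite{KW} study predictors based on the minimum error entropy (MEE) principle under geometric strong mixing. For Gaussian errors, they recover the minimax rates of the independent case up to logarithms.

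In their autoregressive example, the input consists of a fixed number $d$ of past values, and the model assumes that the rest of the past is irrelevant. A forecaster seldom knows this. The relevant target is then the smallest entropy attainable from the whole past. Since strong mixing says that the remote past is nearly independent of the future, one may expect it to make this target learnable as well. We determine when this is true, and at what rate.

\medskip

Let $Y=(Y_t)_{t\in\Z}$ be a stationary process with values in $\ma=\{0,\dots,Q-1\}$, $Q\ge2$, and set $L=\log Q$. A predictor with memory $d\ge0$ is a family of distributions $q(\cdot|x)$ on $\ma$, indexed by $x\in\ma^d$. With $X_t=(Y_{t-1},\dots,Y_{t-d})$, its risk is
\begin{equation}
R(q)=\E[-\log q(Y_0|X_0)].
\end{equation}
This is the criterion of \cite{KW}, with a general conditional law in place of a shifted error density. The smallest risk with memory $d$ is the conditional entropy $R_d^*=H(Y_0|X_0)$. It decreases to the entropy rate $R^*=H(Y_0|Y_{-1},Y_{-2},\dots)$, and the excess risk of $q$ is $R(q)-R^*$.

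Let $D_n=(Y_1,\dots,Y_n)$ be the training sample. Let $\mathcal H_d$ be the class of predictors with memory $d$ whose values are at least $Q^{-2(d+1)}$. The MEE-based predictor and the associated entropy estimator are
\begin{equation}\label{def_mee}
\widehat q_{n,d}\in\argmin_{q\in\mathcal H_d}R_n(q),\qquad \widehat R_{n,d}=R_n(\widehat q_{n,d}),\qquad\text{where } R_n(q)=-\frac1{n-d}\sum_{t=d+1}^n\log q(Y_t|X_t).
\end{equation}

For a fixed ergodic process, the best predictor and the entropy rate can be estimated consistently, see \cite{Or,OW,Al}. Universal rates are known to fail in the related problem of compression \cite{Sh}. Under exponential strong mixing, Modha and Masry \cite{MM} obtain prediction rates when the memory is finite, and consistency when it is infinite. Minimax results are available for Markov, hidden Markov and renewal models \cite{HJL,HJW}. Recent works on infinite memory impose a structure on the conditional law \cite{Ag,WS}, and \cite{Sk} points out that fast mixing does not make the parameters of a finite-memory source cheap to learn. Sharan et al.\ \cite{SKLV} bound the cost of a short memory by the mutual information between past and future, a quantity that strong mixing does not control. To our knowledge, the minimax risk over a class defined only by a strong mixing rate had not been determined, either for prediction or for the entropy rate.

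\medskip

For a sequence $a=(a_k)_{k\ge1}$ in $[0,1]$, set, with $1/0=\infty$,
\begin{equation}\label{def_psi}
\psi_n(a)=\min\Big\{L,\ \inf_{k\ge1}\frac{kL^2}{\log\min(n,1/a_k)}\Big\}.
\end{equation}
We prove that $\psi_n(a)$ is the minimax rate of both problems over the class $\{\alpha(k)\le a_k\}$, and that (\ref{def_mee}) attains it. The result is non-asymptotic, its constants are universal, and no regularity of $a$ is needed. It follows that uniform learning is possible if and only if $\inf_k a_k^{1/k}=0$. Geometric strong mixing therefore leaves a worst-case excess entropy that no amount of data removes. We identify this amount precisely when the mixing exponent is small compared with $L$.

The upper bounds are short. They rest on the fact that $\alpha(k)$ controls total variation on blocks of length about $\log(1/\alpha(k))$, an idea that goes back to Martin \cite{Ma}, see also \cite{Br83}. The main contribution is the lower bound. We plant long algebraic checks in an i.i.d.\ sequence. Each check lowers the entropy, but could create a dependence across a gap. The linear parts of the checks are chosen so that the gap erases those that end nearby. Their bilinear parts make the others almost invisible to correlations. This last step uses Lindsey's bound on the inner product, as in \cite{CG}. Parity checks also appear in the lower bounds of \cite{SKLV}, which have no mixing constraint.

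\medskip

Section \ref{sec_not} gives the notations and assumptions. Section \ref{sec_up} bounds the excess risk of the MEE-based predictor, and Section \ref{sec_low} states the matching lower bounds. Examples and a discussion follow in Sections \ref{sec_ex} and \ref{sec_disc}. All proofs are in Section \ref{sec_proofs}.

\section{Notations, assumptions and minimax risks}\label{sec_not}
\subsection{Notations and assumptions}
Logarithms are natural. We write $u\lesssim v$ if $u\le Cv$ for a universal constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$. Intervals are intervals of integers, and $\F_p$ is the field with $p$ elements.

\begin{Def}
For two $\sigma$-algebras $\mathcal F,\mathcal G$, set
\[ \alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}|P(A\cap B)-P(A)P(B)|,\qquad \rho(\mathcal F,\mathcal G)=\sup_{F\in L^2(\mathcal F),\,G\in L^2(\mathcal G)}|\mathrm{Corr}(F,G)|. \]
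Let $\beta(\mathcal F,\mathcal G)$ be the expected total variation distance between $P(\cdot|\mathcal F)$ and $P$ on $\mathcal G$. The coefficients $\alpha(k),\rho(k),\beta(k)$ of $Y$ correspond to $\mathcal F=\sigma(Y_t,t\le0)$ and $\mathcal G=\sigma(Y_t,t\ge k)$.
\end{Def}
Recall that $4\alpha(k)\le\rho(k)$ and $2\alpha(k)\le\beta(k)$, see \cite{Br05}. Consider the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}:] $Y$ is stationary and $\alpha(k)\le a_k$ for all $k\ge1$, where $a_k\in[0,1]$. The class of such laws is $\cP(a)$.
\item[\textbf{(A2)}:] $a_k=\min(1,\overline\alpha e^{-ck})$ for some $\overline\alpha,c>0$.
\item[\textbf{(A3)}:] $a_1=\dots=a_{k_0}=1$, where $k_0$ is the universal constant defined in Subsection \ref{proof_low}.
\end{itemize}
\textbf{(A2)} is the mixing rate assumed in \cite{KW}. \textbf{(A3)} is used only for lower bounds, and under \textbf{(A2)} it means $\overline\alpha\ge e^{ck_0}$. Some condition on the first coefficients is needed, since $a_1=0$ forces $Y$ to be i.i.d.

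\subsection{Minimax risks}
Set
\[ \mm_n(a)=\inf_{\widehat q}\sup_{\cP(a)}\E[R(\widehat q)-R^*],\qquad \mm'_n(a)=\inf_{\widehat R}\sup_{\cP(a)}\E|\widehat R-R^*|, \]
where $\widehat q$ and $\widehat R$ are functions of $D_n$, and $\widehat q$ has memory at most $n$. As usual, $R(\widehat q)$ is computed on an independent copy $Y'$ of $Y$. Some limit on the memory is needed, since a long context can itself serve as a training sample.

Every element of $\mathcal H_d$ is a ReLU network with $Q^d$ hidden units acting on the one-hot encoding of $x$, because $\ind_{\{x=w\}}=\max(0,\sum_j\ind_{\{x_j=w_j\}}-d+1)$. The lower bounds apply to all predictors, hence to networks of any architecture.

\section{Excess risk bounds for the MEE-based predictor}\label{sec_up}
Set $\mathcal E_{n,d}=\max\big\{\E[R(\widehat q_{n,d})-R^*],\ \E|\widehat R_{n,d}-R^*|\big\}$.

\begin{thm}\label{thm_up}
Let $Y$ be stationary, $d\ge0$ and $b=d+1$. For every $k\ge1$,
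\begin{equation}\label{bias}
R_d^*-R^*\le\frac{kL}{k+d}+L\min\big\{\beta(k),\,3Q^{b/2}\alpha(k)\big\}.
\end{equation}
Moreover, if $n\ge2b$, then
\begin{equation}\label{oracle}
\mathcal E_{n,d}\le R_d^*-R^*+2Q^{-b}+4bLQ^b\inf_{k\ge1}\Big(\frac{b+k}n+\alpha(k)\Big)^{1/2}.
\end{equation}
\end{thm}

The following corollary gives the resulting rates. Let $d_n=\max(1,\lfloor\log n/(8L)\rfloor)-1$, which does not depend on the mixing rate.

\begin{Corol}\label{cor_up}
Let $n\ge2$.
\begin{enumerate}
\item For every $a$, there is $d\le d_n$ such that $\sup_{\cP(a)}\mathcal E_{n,d}\lesssim\psi_n(a)$.
\item If $a_{\lceil\sqrt n\rceil}\le n^{-1/2}$, one can take $d=d_n$.
\item Under \textbf{(A2)}, $\displaystyle\limsup_{n\to\infty}\ \sup_{\cP(a)}\mathcal E_{n,d_n}\le\frac{L^2}{L+2c}$.
\end{enumerate}
\end{Corol}

\section{Minimax lower bounds}\label{sec_low}
The next theorem is the main result.

\begin{thm}\label{thm_low}
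For all $Q\ge2$, $n\ge2$ and every sequence $a$ satisfying \textbf{(A3)},
\[ \mm_n(a)\asymp\mm'_n(a)\asymp\psi_n(a). \]
The lower bounds already hold over the finitely dependent processes such that $\rho(k)\le a_k$ for all $k$.
\end{thm}

For fixed $Q$ and $a$, formula (\ref{def_psi}) shows that these risks tend to zero if and only if $\inf_k a_k^{1/k}=0$. Under \textbf{(A2)} and \textbf{(A3)}, their limits are of order $L^2/(L+c)$. The next theorem sharpens this when $c$ is small compared with $L$.

\begin{thm}\label{thm_const}
Let $c,\eta>0$. There is $\overline\alpha_0=\overline\alpha_0(c,\eta)$ such that, under \textbf{(A2)} with $\overline\alpha\ge\overline\alpha_0$,
\[ \mm_n(a)\ge L-2c-\eta\qquad\text{for all } Q\ge2,\ n\ge2. \]
\end{thm}

The uniform predictor ignores the data and has worst-case excess risk $L$. Since $L^2/(L+2c)=L-2c+4c^2/(L+2c)$, Corollary \ref{cor_up} and Theorem \ref{thm_const} show that, for large $Q$ and $\overline\alpha$, unlimited data improve this guarantee by $2c$ and no more. The MEE-based predictor achieves this improvement.

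The rate $\psi_n(a)$ also governs least squares autoregression. For $Q=2$, write $Y_t=h_0(Y_{t-1},Y_{t-2},\dots)+\xi_t$, where $h_0$ is the conditional mean, and let $\|\cdot\|_2$ be the $L^2$ norm under the law of the past.

\begin{Corol}\label{cor_l2}
Let $Q=2$, $n\ge2$, and assume \textbf{(A3)}. Then
\[ \inf_{\widehat h}\sup_{\cP(a)}\E\|\widehat h-h_0\|_2^2\asymp\psi_n(a), \]
where $\widehat h$ ranges over the estimators built from $D_n$ with memory at most $n$.
\end{Corol}

\section{Examples}\label{sec_ex}
\noindent\textbf{Exponential-type rates.} Let $a_k=\min(1,\overline\alpha\exp(-ck^\gamma))$ with $\overline\alpha\ge\exp(ck_0^\gamma)$. For fixed $Q,\overline\alpha,c,\gamma$, both minimax risks stay bounded away from zero if $0<\gamma\le1$. They are of order $(\log n)^{-(1-1/\gamma)}$ if $\gamma>1$. The memory $d_n$ attains all these rates.

\medskip

\noindent\textbf{Finitely dependent processes.} Over the $k$-dependent processes, $k\ge k_0$, both risks are of order $\min(L,kL^2/\log n)$. So even exact independence at a known lag gives only a logarithmic rate.

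\medskip

\noindent\textbf{Absolutely regular processes.} Suppose that $\beta(k)\le a_k$, with $a_k\to0$ arbitrarily slowly. Let $n$, then $d$, then $k$ tend to infinity in Theorem \ref{thm_up}. This shows that both minimax risks over this class tend to zero. For this problem, the slowest rate of absolute regularity is thus more useful than the fastest geometric rate of strong mixing.

\section{Discussion}\label{sec_disc}
Strong mixing plays two roles in Theorem \ref{thm_up}. It controls the estimation error, and for this a polynomial rate is enough. It also controls the error made by truncating the past, and for this a superexponential rate is necessary. There is no conflict with \cite{KW}, where the second error is absent by assumption. The obstruction concerns uniformity: by (\ref{oracle}), $\widehat q_{n,d_n}$ is consistent for each fixed geometrically mixing process.

Two questions are not settled here. The first is the exact limit of $\mm_n(a)$ under \textbf{(A2)} when $c$ is comparable to or larger than $L$, which we determine only up to a universal factor. The second is the rate for real-valued autoregressions of infinite order with a smooth regression function and i.i.d.\ additive errors. Our lower bounds use finite-valued processes, which are not of this form.

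\section{Proofs of the main results}\label{sec_proofs}
We use the following published results.
\begin{itemize}
\item[(F1)] (Cs\'aki and Fischer, see \cite[Section 5]{Br05}.) If the $\sigma$-algebras $\mathcal F_j\vee\mathcal G_j$ are independent, then $\rho(\bigvee_j\mathcal F_j,\bigvee_j\mathcal G_j)=\sup_j\rho(\mathcal F_j,\mathcal G_j)$.
\item[(F2)] (Holroyd and Liggett \cite{HL}.) Every non-lattice shift of finite type supports a stationary finitely dependent process. In particular, for each $\ell\ge1$ there is a stationary random subset $\mathcal T$ of $\Z$ with all spacings in $\{\ell,\ell+1\}$ and with the following property. If $S_t=t-\max(\mathcal T\cap(-\infty,t])$, then $(S_t)_{t\le0}$ and $(S_t)_{t>\kappa_\ell}$ are independent, for some integer $\kappa_\ell$.
\item[(F3)] (Lov\'asz local lemma \cite{AS}.) Consider finitely many events $B$, each independent of the family of its non-neighbours in a graph. If $P(B)\le x_B\prod_{B'\sim B}(1-x_{B'})$ for some numbers $x_B\in[0,1)$, then with positive probability none of the events occurs.
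\item[(F4)] (Marcus, Spielman and Srivastava \cite{MSS}.) For every $D\ge3$ and arbitrarily large $N$, there is a $D$-regular bipartite graph on $N+N$ vertices whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$.
\end{itemize}
We also need four lemmas.

\begin{lem}\label{lem_cond}
Let $S$ be a random element such that $\E[F|S]$ and $\E[G|S]$ are independent for all $F\in L^2(\mathcal F)$ and $G\in L^2(\mathcal G)$. If $\rho(\mathcal F,\mathcal G)\le\lambda$ conditionally on $S$, almost surely, then $\rho(\mathcal F,\mathcal G)\le\lambda$.
\end{lem}
\begin{proof}
We have $|\cov(F,G)|=|\E\cov(F,G|S)|\le\lambda\E\sqrt{\var(F|S)\var(G|S)}\le\lambda\sqrt{\var F\var G}$.
\end{proof}

Let $W$ be a stationary process with values in $\ma^{\ell+1}$, independent of the set $\mathcal T=\{\dots<\tau_0\le0<\tau_1<\dots\}$ of (F2). The \emph{$\ell$-encoding} of $W$ is the process $Y$ obtained by writing the first $\tau_{j+1}-\tau_j$ letters of $W_j$ on $[\tau_j,\tau_{j+1})$, for each $j$.

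\begin{lem}\label{lem_enc}
The $\ell$-encoding is stationary, and $\rho_Y(k)\le\rho_W(\lfloor k/(\ell+1)\rfloor)$ for $k>\kappa_\ell$.
\end{lem}
\begin{proof}
A time shift renumbers the blocks by an amount that depends only on $S=(S_t)$. This does not change the conditional law of $W$, so $Y$ is stationary. For the same reason, the law of $(Y_t)_{t\ge k}$ given $S$ depends only on $(S_t)_{t\ge k}$, and the law of $(Y_t)_{t\le0}$ given $S$ depends only on $(S_t)_{t\le0}$. Given $S$, these two sequences are functions of $(W_j)_{j\ge\lfloor k/(\ell+1)\rfloor}$ and $(W_j)_{j\le0}$ respectively. Apply Lemma \ref{lem_cond}.
\end{proof}

The next lemma is a form of Le Cam's method. Set $O=(D_n,Y'_{-n},\dots,Y'_0)$.

\begin{lem}\label{lem_lecam}
Let $P_0$ be a stationary law and $(P_T)$ a finite family in $\cP(a)$ with $R^*(P_T)\le R^*(P_0)-\delta$. Suppose that the law of $O$ under $P_0$ is within total variation $\varepsilon\in(0,1/2]$ of the average over $T$ of its laws under $P_T$. Then
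\[ \mm_n(a)\ge\delta-\varepsilon\big(L+2+\log(1/\varepsilon)\big). \]
If also $P_0\in\cP(a)$, then $\mm_n'(a)\ge\delta/8$.
\end{lem}
\begin{proof}
Given $\widehat q$, let $\widetilde q=(1-\varepsilon)\widehat q+\varepsilon/Q$. Then $-\log\widehat q\ge-\log\widetilde q-2\varepsilon$ and $0\le-\log\widetilde q\le L+\log(1/\varepsilon)$. The loss of $\widetilde q$ is a function of $O$ whose mean under $P_0$ is at least $R^*(P_0)$. Passing to the averaged law gives the first claim.

For the second, test $P_0$ against the averaged law by comparing $\widehat R$ with $R^*(P_0)-\delta/2$. The two error probabilities sum to at least $1-\varepsilon\ge1/2$, and an error implies $|\widehat R-R^*|\ge\delta/2$.
\end{proof}

The last lemma provides an erasure code that works at all scales, in the spirit of tree codes \cite{Sc}.

\begin{lem}\label{lem_code}
Let $p$ be prime, let $0<\ell_1<\dots<\ell_I$ be integers, and set $i_0(r)=\#\{i:\ell_i\le r\}$. There is a matrix $(A_{iv})_{1\le i\le I,\,v\ge1}$ over $\F_p$ such that:
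\begin{itemize}
\item[(i)] $A_{i\ell_i}=1$, and $A_{iv}=0$ for $v>\ell_i$;
\item[(ii)] for $r\ge0$ and $1\le j\le I-i_0(r)$, on the columns $(r,r+20j]$, row $i_0(r)+j$ is not in the span of the rows $i_0(r)+1,\dots,i_0(r)+j-1$.
\end{itemize}
\end{lem}
\begin{proof}
Impose (i) and take the other entries independent and uniform. Let $B_{r,j}$ be the event that (ii) fails for $(r,j)$. There are finitely many such events. If $\ell_{i_0(r)+j}\le r+20j$, then $B_{r,j}$ is empty by (i). Otherwise the last row is uniform on these columns and independent of the other rows. Hence $P(B_{r,j})\le p^{j-20j}\le2^{-19j}$.

Call two events neighbours if their column intervals meet, and give $B_{r,j}$ the weight $2^{-10j}$. For each $j'$, it has at most $20(j+j')\le40jj'$ neighbours of the form $B_{r',j'}$. The product in (F3) is therefore at least $\exp(-80j\sum_{j'\ge1}j'2^{-10j'})\ge2^{-j}$. Since $2^{-19j}\le2^{-11j}$, (F3) applies.
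\end{proof}

\subsection{Proof of Theorem \ref{thm_up}}
\noindent\textbf{Step 1: Proof of (\ref{bias}).} Let $\mathcal F=\sigma(Y_t,t\le0)$ and $B=(Y_k,\dots,Y_{k+d})$. For $w\in\ma^b$, set $\Delta_w=P(B=w|\mathcal F)-P(B=w)$, and let $v=\frac12\E\sum_w|\Delta_w|$. Clearly $v\le\beta(k)$. For independent random signs $\epsilon_w$, the Cauchy--Schwarz and Khintchine inequalities give
\[ \sum_w|\Delta_w|\le\sqrt2\,Q^{b/2}\,\E_\epsilon\Big|\sum_w\epsilon_w\Delta_w\Big|. \]
For fixed signs, $\sum_w\epsilon_w\Delta_w=2(P(C|\mathcal F)-P(C))$ with $C=\{\epsilon_B=1\}$, and this has mean absolute value at most $4\alpha(k)$. Thus $v\le3Q^{b/2}\alpha(k)$, as in \cite{Br83}.

By maximal coupling and Fano's inequality, the entropies of two laws on $\ma^b$ at total variation distance $u$ differ by at most $ubL+\log2$. Therefore,
\[ bR_d^*\le H(B)\le H(B|\mathcal F)+vbL+\log2\le(k+d)R^*+vbL+\log2, \]
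where the last step uses $H(Y_1,\dots,Y_{k+d}|\mathcal F)=(k+d)R^*$. Adding $(k-1)R_d^*\le(k-1)L$ gives $(k+d)(R_d^*-R^*)\le kL+vbL$, and (\ref{bias}) follows.

\medskip

\noindent\textbf{Step 2: Proof of (\ref{oracle}).} Let $q^*$ be the conditional law of $Y_0$ given $X_0$. The predictor $(1-Q^{1-2b})q^*+Q^{-2b}$ lies in $\mathcal H_d$, so $R_d^*\le\min_{\mathcal H_d}R\le R_d^*+2Q^{-b}$. Set $\Gamma=\sup_{\mathcal H_d}|R_n-R|$. Then $R(\widehat q_{n,d})\le\min_{\mathcal H_d}R+2\Gamma$ and $|\widehat R_{n,d}-\min_{\mathcal H_d}R|\le\Gamma$.

The loss lies in $[0,2bL]$, so $\Gamma\le2bL\sum_{w\in\ma^b}|\widehat P(w)-P(w)|$, where $\widehat P(w)$ is the frequency of $w$ among the $n-d$ windows. The indicators of $w$ in two windows have covariance at most $1/4$, and at most $\alpha(k)$ if their positions differ by $d+k$ or more. Since $n-d\ge n/2$, we get $\var\widehat P(w)\le(b+k)/n+\alpha(k)$. This proves (\ref{oracle}). \qed

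\subsection{Proof of Corollary \ref{cor_up}}
\textbf{1.} If $\psi_n(a)\ge L/8$, take $d=0$, for which $\mathcal E_{n,0}\le2L$. Otherwise, let $k$ attain the infimum in (\ref{def_psi}), and set $\Lambda=\log\min(n,1/a_k)$ and $b=\lfloor\Lambda/(8L)\rfloor$. Then $b\ge k$, $d=b-1\le d_n$, and both $\alpha(k)$ and $1/n$ are at most $Q^{-8b}$. Theorem \ref{thm_up} gives
\[ \mathcal E_{n,d}\le\frac{kL}b+3LQ^{-7b}+2Q^{-b}+4b\sqrt{2b+1}\,LQ^{-3b}\lesssim\frac{kL}b\lesssim\psi_n(a). \]
In both cases we also have $R_d^*-R^*\lesssim\psi_n(a)$.

\medskip

\noindent\textbf{2.} If $d_n=0$, this is part 1. Otherwise, $R^*_{d_n}-R^*\le R^*_d-R^*\lesssim\psi_n(a)$, with $d$ as above. Take $b=d_n+1$ and $k=\lceil\sqrt n\rceil$ in (\ref{oracle}). Since $Q^{8b}\le n$, its last two terms are at most
\[ 2Q^{-b}+8bLQ^bn^{-1/4}\le 2Q^{-b}+8bLQ^{-b}\lesssim L/b\lesssim L^2/\log n\le\psi_n(a). \]

\noindent\textbf{3.} By the last display, these two terms tend to zero. Fix $0<\theta<2c/L$ and take $d=d_n$, $k=\lceil d_n/\theta\rceil$ in (\ref{bias}). Then $Q^{b/2}a_k\to0$, and the right-hand side of (\ref{bias}) is at most $L/(1+\theta)+o(1)$, uniformly over $\cP(a)$. Let $\theta\uparrow2c/L$. \qed

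\subsection{Proof of Theorem \ref{thm_low}}\label{proof_low}
By Corollary \ref{cor_up}, only the lower bounds remain. Set $k_0=\max(560,\kappa_{13})$. Choose a prime $p$ with $Q/2<p\le Q$, so that $\log p\ge L/2$, and identify $\F_p$ with $\{0,\dots,p-1\}\subset\ma$.

\medskip

\noindent\textbf{Step 1: Planting the checks.} Let $I\ge1$ and $s\ge96$ be integers, to be chosen in Step 5. Set $m=Is$ and
\[ \ell_i^-=m+is,\qquad\ell_i^+=m+i(s+1),\qquad 1\le i\le I. \]
Let $A^-$ and $A^+$ be the matrices given by Lemma \ref{lem_code} for these two sequences. Consider the i.i.d.\ process
\[ W_t^0=(M_t,U_t^-,U_t^+,E_t^-,E_t^+). \]
Its five coordinates are independent, $M_t$ is Bernoulli with parameter $1/(10m)$, and the four \emph{field coordinates} are uniform on $\F_p$.

Call $t$ a \emph{mark} if $M_t=1$. Around a mark $t$, write for $v\ge1$,
\[ u_v^+=U^+_{t+v},\quad e_v^+=E^+_{t+v}\quad\text{(the right arm)},\qquad u_v^-=U^-_{t+1-v},\quad e_v^-=E^-_{t+1-v}\quad\text{(the left arm)}. \]
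For a map $T=(T_1,\dots,T_I):\F_p^m\to\F_p^I$, define
\begin{equation}\label{check}
f_{t,i}=\sum_{v\le\ell_i^-}A^-_{iv}e_v^-+\sum_{v\le\ell_i^+}A^+_{iv}e_v^++\sum_{v=m+1}^{\ell_i^-}u_v^-u_{v+i}^++T_i(u_1^+,\dots,u_m^+).
\end{equation}
This involves only times in the window $J_{t,i}=[t+1-\ell_i^-,\,t+\ell_i^+]$. The check $(t,i)$ is \emph{active} if $t$ is the only mark in $J_{t,i}$. The windows of a mark are nested, so its active checks are $i=1,\dots,I'$ for some $0\le I'\le I$.

Say that a mark $t$, with neighbouring marks $t'<t<t''$, \emph{owns} the $-$ coordinates on $(t',t]$ and the $+$ coordinates on $(t,t'']$. Each field coordinate has exactly one owner, and an active check involves only coordinates owned by its mark.

For each mark and for $i=1,\dots,I'$ in turn, overwrite $e^+_{\ell_i^+}$ by the unique value that makes $f_{t,i}=0$. Call the overwritten coordinates \emph{pivots}, and denote the resulting stationary process by $W^T$. Given the marks, the families owned by different marks are independent. Each is uniform on the solutions of its active checks, that is, it has density $\prod_{i\le I'}p\ind_{\{f_{t,i}=0\}}$ with respect to the uniform law.

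Let $J$ be a finite interval. We claim that, given all the marks, the field coordinates on $J$ have density
\begin{equation}\label{density}
\prod_{(t,i)\text{ active},\ J_{t,i}\subset J}p\,\ind_{\{f_{t,i}=0\}}.
\end{equation}
Indeed, if $J_{t,I'}\not\subset J$, then one of $e^-_{\ell^-_{I'}}$ and $e^+_{\ell^+_{I'}}$ lies outside $J$. It has coefficient $1$ in $f_{t,I'}$ and does not occur in the smaller checks. Averaging over it removes the factor $i=I'$, and repeating this proves the claim. Note that (\ref{density}) depends on the marks only through those in $J$.

\medskip

\noindent\textbf{Step 2: The mixing coefficients.} We show that, for every $T$,
\begin{equation}\label{mixW}
\rho_{W^T}(k)\le p^{-sk/480}\quad\text{for }k\ge40,\qquad\rho_{W^T}(k)=0\quad\text{for }k\ge40I.
\end{equation}
By (\ref{density}), the conditional law of the past given the marks depends only on the past marks, and likewise for the future. Hence Lemma \ref{lem_cond} applies with $S=(M_t)$. By (F1), it is then enough to bound the correlation between the past and future coordinates owned by a single mark $t$.

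Let $g=\lfloor k/2\rfloor\ge20$. The gap $[1,k-1]$ contains $g$ consecutive positions $v\in(r,r+g]$, with $r\ge0$, of one of the two arms of $t$. Here we prolong the arms by independent uniform variables if necessary. Suppose first that it is the right arm, and split the variables into three groups:
\begin{itemize}
\item $x$ consists of the left arm and of the right arm at $v\le r$;
\item $z$ consists of the right arm at $r<v\le r+g$;
\item $y$ consists of the right arm at $v>r+g$.
\end{itemize}
It suffices to bound $\rho(\sigma(x),\sigma(y))$.

Let $i_0=\#\{i\le I:\ell_i^+\le r\}$. If $I'\le i_0$, then $x$ and $y$ are independent, so assume $I'>i_0$. By the averaging argument used for (\ref{density}), $y$ has the uniform law $\nu$, and $x$ has the uniform law $\mu$ on the solutions of the first $i_0$ checks. The $u$-variables of $x$ are independent and uniform under $\mu$, since the number of solutions in the $e$-variables does not depend on them.

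Let $\chi$ be a nontrivial additive character of $\F_p$, so that $p\ind_{\{f=0\}}=\sum_{\lambda\in\F_p}\chi(\lambda f)$. The density of $(x,y)$ with respect to $\mu\otimes\nu$ is $\sum_\lambda K_\lambda$, where $\lambda=(\lambda_i)_{i_0<i\le I'}$ and
\[ K_\lambda(x,y)=\E_z\,\chi\Big(\sum_{i_0<i\le I'}\lambda_if_{t,i}(x,z,y)\Big),\qquad z\text{ uniform}. \]
Since $K_0=1$, all real functions $F(x)$ and $G(y)$ satisfy
\begin{equation}\label{covsum}
\cov(F,G)=\sum_{\lambda\ne0}\iint FGK_\lambda\,d\mu\,d\nu.
\end{equation}
Fix $\lambda\ne0$, and let $i=i_0+j$ be the largest index with $\lambda_i\ne0$.

\smallskip

\emph{Case $20j\le g$.} By Lemma \ref{lem_code}, $\sum_{i'}\lambda_{i'}A^+_{i'v}\ne0$ for some $v\in(r,r+g]$. Averaging over $e_v^+$ gives $K_\lambda=0$.

\smallskip

\emph{Case $20j>g$.} Then $j\ge2$. Let $V=(\max(r+g,m+i),\,\ell_i^+]$. Since $\ell^+_{i_0+1}>r$ and $\ell_i^+-m-i=is$, we have
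\begin{equation}\label{sizeV}
|V|\ge(j-1)s-g\ge j(s/2-20).
\end{equation}
Freeze $z$ and all the coordinates of $y$ except $y'=(u_v^+)_{v\in V}$. No coordinate of $y'$ is an argument of $T$. So, by (\ref{check}),
\[ \sum_{i'}\lambda_{i'}f_{t,i'}=\varphi(x)+\sum_{v\in V}\zeta_v(x)u_v^+,\qquad \zeta_v(x)=\sum_{i'\le i:\ m<v-i'\le\ell^-_{i'}}\lambda_{i'}u^-_{v-i'}, \]
where $\varphi$ may depend on the frozen values. For $v\in V$, the variable of smallest index in $\zeta_v$ is $u^-_{v-i}$, with coefficient $\lambda_i\ne0$. The forms $\zeta_v$ are therefore linearly independent, and $\zeta=(\zeta_v)_{v\in V}$ is uniform on $\F_p^V$ under $\mu$. Set $\widehat G(\zeta)=\E_{y'}[G\,\chi(\langle\zeta,y'\rangle)]$. The Cauchy--Schwarz inequality and Parseval's identity give
\[ \Big|\int F(x)\chi(\varphi(x))\widehat G(\zeta(x))\,d\mu(x)\Big|\le\|F\|_2\Big(p^{-|V|}\sum_\zeta|\widehat G(\zeta)|^2\Big)^{1/2}=p^{-|V|/2}\|F\|_2\big(\E_{y'}G^2\big)^{1/2}. \]
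Averaging over the frozen variables, we obtain
\begin{equation}\label{lindsey}
\Big|\iint FGK_\lambda\,d\mu\,d\nu\Big|\le p^{-|V|/2}\|F\|_2\|G\|_2.
\end{equation}

If the $g$ positions lie in the left arm, exchange the two arms and take $V=(\max(r+g,m),\,\ell_i^-]$. For $v\in V$, the coefficient of $u_v^-$ is $\sum_{i'\le i:\ v\le\ell^-_{i'}}\lambda_{i'}u^+_{v+i'}$, whose variable of largest index is $u^+_{v+i}$. These forms are again independent, so (\ref{sizeV}) and (\ref{lindsey}) hold.

At most $p^j$ vectors $\lambda$ correspond to a given $j$, and $s/4-11\ge s/8+1$. Applying (\ref{covsum})--(\ref{lindsey}) to centered $F$ and $G$ yields
\[ \rho(\sigma(x),\sigma(y))\le\sum_{g/20<j\le I}p^{-j(s/4-11)}\le p^{-sg/160}\sum_{j\ge1}p^{-j}\le p^{-sg/160}. \]
The first sum is empty if $g\ge20I$. Since $g\ge k/3$, this proves (\ref{mixW}).

\medskip

\noindent\textbf{Step 3: The loss of entropy.} Identify a value of $W^0_t$ or $W^T_t$ with the word of length $14$
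\[ 1\ \ 1\ \ 0\ \ M\ \ 0\ \ U^-\ \ 0\ \ U^+\ \ 0\ \ E^-\ \ 0\ \ E^+\ \ 0\ \ 0. \]
Let $P_0$ and $P_T$ be the laws of the $13$-encodings of $W^0$ and $W^T$. For $k>k_0$, we have $\lfloor k/14\rfloor\ge\max(40,k/15)$. By Lemma \ref{lem_enc} and (\ref{mixW}), for such $k$ we get $\rho(k)=0$ under $P_0$, and under $P_T$,
\begin{equation}\label{mixY}
\rho(k)\le\exp(-skL/14400),\qquad\text{with }\rho(k)=0\text{ if }k\ge560I.
\end{equation}

The pattern $11$ occurs only at the start of a block, and the letter that follows the first $13$ letters of a block tells whether a new block has begun. So the past $(Y_t)_{t<0}$ determines $(S_t)_{t<0}$ and all the coordinates of $W$ written before time $0$. It also determines whether $Y_0$ is a pivot. Given the past, there are three cases under $P_T$:
\begin{itemize}
\item $Y_0$ is a separator letter. It is then a function of $S_0$, whose conditional law is its law given $(S_t)_{t<0}$.
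\item $Y_0$ is a coordinate of $W^T$ other than a pivot. It has not been overwritten and has not been used before, so it has its original Bernoulli or uniform law.
\item $Y_0$ is a pivot. It is then a function of the past.
\end{itemize}
Under $P_0$, the pair $(S,M)$ has the same law and the first two cases are unchanged, while in the third case $Y_0$ is uniform on $\F_p$. Hence $R^*(P_0)-R^*(P_T)=\pi\log p$, where $\pi$ is the probability that $Y_0$ is a pivot.

A window has at most $5m$ points, so each pair $(t,i)$ is an active check with probability at least $\frac1{10m}(1-\frac1{10m})^{5m}\ge\frac1{20m}$. Distinct active checks have distinct pivots, and $Y_0$ is an $E^+$ letter with probability at least $1/14$. Therefore,
\begin{equation}\label{gap}
\pi\ge\frac I{280m}=\frac1{280s},\qquad\delta:=R^*(P_0)-R^*(P_T)\ge\frac L{560s}.
\end{equation}

\noindent\textbf{Step 4: The checks cannot be detected.} The vector $O$ is a function of two independent stretches of $n+1$ values of $W$ and of two independent copies of $S$. The likelihood ratio of the two stretches under $W^T$, with respect to $W^0$, is the product of two expressions (\ref{density}).

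Choose $T$ uniformly among all maps $\F_p^m\to\F_p^I$. The average of the likelihood ratio over $T$ equals $1$ whenever the words $(u_1^+,\dots,u_m^+)$ of the marks that occur in the product are distinct. Under $W^0$, given the marks, there are at most $2n+2$ such words, and they are independent and uniform. So the total variation distance in Lemma \ref{lem_lecam} is at most
\begin{equation}\label{tv}
(2n+2)^2p^{-m}\le n^6p^{-m}.
\end{equation}

\noindent\textbf{Step 5: Choice of the parameters.} Write $\psi=\psi_n(a)\in(0,L]$, and set
\[ K=\frac{\psi\log n}{L^2},\qquad I=\max\big(1,\lfloor K/560\rfloor\big),\qquad s=\lceil30000\,L/\psi\rceil. \]
By (\ref{def_psi}), $\log\min(n,1/a_k)\le kL^2/\psi$ for every $k$. For $k<K$ the right-hand side is smaller than $\log n$, so $a_k\ge\exp(-kL^2/\psi)$.

We check that $\rho(k)\le a_k$ under $P_T$. For $k\le k_0$, this follows from \textbf{(A3)}. For $k>k_0$ with $k\ge560I$, we have $\rho(k)=0$. If $k_0<k<560I$, then $I\ge2$, hence $k<K$, and (\ref{mixY}) gives $\rho(k)\le\exp(-kL^2/\psi)\le a_k$. Thus $P_0$ and all the $P_T$ are finitely dependent, satisfy $\rho(k)\le a_k$, and belong to $\cP(a)$.

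Since $I\ge K/1120$, we have $m\log p\ge IsL/2\ge12\log n$. So (\ref{tv}) is at most $p^{-m/2}\le\varepsilon:=p^{-s/2}$. As $s\ge30000$, (\ref{gap}) gives
\[ \varepsilon\big(L+2+\log(1/\varepsilon)\big)\le2^{-s/2}sL\le\delta/2. \]
Lemma \ref{lem_lecam} now yields $\mm_n(a)\ge\delta/2$ and $\mm_n'(a)\ge\delta/8$. Finally, $\delta\ge L/(560s)\gtrsim\psi$. \qed

\subsection{Proof of Theorem \ref{thm_const}}
Set $D=\lceil4e^{2c(\ell+1)}\rceil$, and choose $\ell=\ell(c,\eta)$ so large that $\ell^{-1}\log(2D)\le2c+\eta$. Take a graph as in (F4), with both sides identified with $\{1,\dots,N\}$. Let $T=(\sigma,\phi)$, where $\sigma$ is a permutation of $\{1,\dots,N\}$ and $\phi:\{1,\dots,N\}\to\ma^{\ell+1}$.

Consider the Markov chain $(x_j)$ that moves from $x$ to $\sigma(z)$, where $z$ is a uniform neighbour of $x$. The uniform law is stationary for this chain. Its transition operator has norm at most $2/\sqrt D\le e^{-c(\ell+1)}$ on centered functions. So the stationary process $W_j=\phi(x_j)$ satisfies $\rho_W(j)\le e^{-c(\ell+1)j}$. Let $P_T$ be the law of its $\ell$-encoding. By Lemma \ref{lem_enc}, $P_T\in\cP(a)$ as soon as
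\[ \overline\alpha\ge\overline\alpha_0:=\exp\big(c\max(\kappa_\ell,\ell+1)\big). \]

Under $P_T$, a word of length $t$ is determined by the initial phase, the initial state, and at most $t/\ell+2$ choices of a block length and a neighbour. Hence $R^*(P_T)\le\ell^{-1}\log(2D)\le2c+\eta$.

Now choose $T$ uniformly, and run two independent copies of the chain for $n+1$ states each, revealing the values of $\sigma$ only when needed. Call a state fresh if it differs from the earlier states and $\sigma$ has not been revealed at any of its neighbours. As long as all states are fresh, the next one is uniform on at least $N-2n-2$ points, of which at most $(2n+2)(D+1)$ are not fresh. So the $2n+2$ states are distinct with probability tending to $1$ as $N\to\infty$. On this event, their images under $\phi$ are independent and uniform.

Thus the averaged law of $O$ converges in total variation to its law under the uniform i.i.d.\ process $P_0$, for which $R^*(P_0)=L$. Apply Lemma \ref{lem_lecam} with $\delta=L-2c-\eta$, and let $N\to\infty$. \qed

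\subsection{Proof of Corollary \ref{cor_l2}}
For $\widehat h=\widehat q_{n,d}(1|\cdot)$, Pinsker's inequality gives $2\|\widehat h-h_0\|_2^2\le R(\widehat q_{n,d})-R^*$. So the upper bound follows from Corollary \ref{cor_up}.

For the lower bound, use the laws of Subsection \ref{proof_low} with $p=2$, and set $V^*=\E\var(Y_0|Y_{-1},Y_{-2},\dots)$. The three cases of Step 3 give $V^*(P_0)-V^*(P_T)=\pi/4$. We may assume that $\widehat h$ takes values in $[0,1]$. Then $(Y_0'-\widehat h)^2$ is a function of $O$ with values in $[0,1]$, and its mean under $P_0$ is at least $V^*(P_0)$. Under $P_T$, its mean is $V^*(P_T)+\E\|\widehat h-h_0\|_2^2$. By Steps 4 and 5, the average over $T$ of $\E\|\widehat h-h_0\|_2^2$ is therefore at least
\[ \frac\pi4-\varepsilon\ge\frac1{1120s}-2^{-s/2}\gtrsim\psi_n(a). \]
This completes the proof. \qed

\end{document}
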